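\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]

\title{Activation functions with a linear region act as normalisation layers in deep networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Activation functions which equal the identity on $[-a,a]$ and are bounded by $a$ give deep networks a good initialisation, and experiments suggest that their shape outside $[-a,a]$ hardly matters. In this paper we determine what such networks compute. We prove that a network of width $N$ and large depth $L$, initialised near criticality, agrees with the network which has the same weights and biases but whose activation is replaced by a normalisation layer, clipping the Euclidean norm at $r=a/\sqrt{1-L^{-2/N}}$. The error tends to zero with depth, uniformly in the width and in the shape of the activation, at a rate optimal up to a factor $\log\log L$. The equivalence persists, at every width, under stochastic gradient descent with weight noise. When $N=o(\log L)$, and only then, it holds simultaneously for all inputs and all parameters near an orthogonal initialisation. As consequences we find the size of the linear region at which a network of given depth stops being affine, and we characterise the functions which a network of fixed width can approximate near its initialisation.
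\end{abstract}

\section{Introduction}
A fully-connected network of width $N\ge 2$ and depth $L\geq 3$, with weights $W_l\in\R^{N\times N}$ and biases $b_l\in\R^N$, maps an input $h_0=x$ through the recurrence
\begin{equation}\label{eq:net}
z_l=W_lh_{l-1}+b_l,\qquad h_l=\phi(z_l),\qquad 1\le l\le L,
\end{equation}
where $\phi$ acts entrywise. At large depth a random network tends to lose the correlations between its inputs \cite{poole,schoenholz,hayou19} and to acquire an ill-conditioned Jacobian \cite{saxe,pennington}. Murray, Abrol and Tanner \cite{mat} showed that both effects are suppressed if $\phi$ is bounded and exactly linear on a large enough interval $[-a,a]$. They observed in experiments that the shape of $\phi$ elsewhere has little effect on training, and they pointed out that a large linear region may cost expressivity. They asked how large $a$ should be at a given depth, and what a network can approximate while its parameters remain near their initial values.

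Behind these questions lies a more basic one. When almost every neuron is in its linear region, what nonlinearity is left? We show that the rare saturations, accumulated over many layers, amount to a single operation on the whole layer. Writing $|\cdot|$ for the Euclidean norm, the network \eqref{eq:net} becomes the \emph{clipped network}
\begin{equation}\label{eq:clip}
v_l=W_lg_{l-1}+b_l,\qquad g_l=P_r(v_l),\qquad P_r(v):=\frac{v}{\max(1,|v|/r)},
\end{equation}
with $g_0=x$ and the same parameters. All that remains of $\phi$ is the number $a$, which enters through the radius
\begin{equation}\label{eq:r}
r:=\frac{a}{\sqrt{1-L^{-2/N}}}.
\end{equation}

The paper is organised as follows. In Section \ref{sec:background} we review earlier work and state our results, Theorems \ref{thm:main}--\ref{thm:approx}. We derive them in Section \ref{sec:analysis} and apply them to standard initialisations in Section \ref{sec:examples}.

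\section{Deep networks near criticality}\label{sec:background}
Throughout, $\|\cdot\|$ is the operator norm, $Z\sim\cN(0,1)$ and $t_+=\max(t,0)$. In \emph{orthogonal initialisation} $W_l=\sigma_wO_l$, with $O_l$ Haar distributed on the orthogonal group. In \emph{Gaussian initialisation} the entries of $W_l$ are $\cN(0,\sigma_w^2/N)$. In both cases $b_l\sim\cN(0,\sigma_b^2I)$ and all draws are independent.

\subsection{Signal propagation with a linear region}
At infinite width the preactivations are Gaussian. The network is on the edge of chaos (EOC), with variance $q$, if
\begin{equation}\label{eq:eoc}
q=\sigma_w^2\E\phi(\sqrt qZ)^2+\sigma_b^2,\qquad \sigma_w^2\E\phi'(\sqrt qZ)^2=1,
\end{equation}
see \cite{poole,schoenholz}. We study the following class of activations.

\begin{definition}
For $a>0$, $\cA_a$ is the set of $1$-Lipschitz functions $\phi:\R\to[-a,a]$ such that $\phi(z)=z$ for $|z|\le a$.
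\end{definition}

After the slope is absorbed into the weights, $\cA_a$ contains all the scaled-bounded activations of \cite{mat}. It includes the hard tanh and the triangle wave, and requires neither oddness nor monotonicity. Let $p:=\Prob(\sqrt q|Z|>a)$ be the probability that a neuron saturates. For orthogonal weights on the EOC, the proof in \cite{mat} bounds the variance of the squared singular values of the Jacobian by $L((1-p)^{-2}-1)$. This bound stays finite with depth precisely when $Lp$ is bounded, a regime which our results cover.

\subsection{Infinite depth limits and normalisation layers}
A network can also be kept nondegenerate by making its activation slightly nonlinear everywhere \cite{martens,zhang}. For such shaped activations, with $L$ proportional to $N$, Li, Nica and Roy \cite{lnr} showed that the covariance of the hidden layers converges to a diffusion. For unshaped ReLU and linear networks in the same regime, norms are log-normal \cite{haninnica}. Residual networks of fixed width converge to stochastic or ordinary differential equations \cite{hayou22,marion}, and critical networks with smooth activations and orthogonal weights are analysed in \cite{day,combette}. These results do not cover $\cA_a$ in our regime, where the nonlinearity acts only on large deviations of the preactivations. Its effect turns out to be a hard constraint rather than a drift.

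Zhu et al.\ \cite{zhu} found empirically that a saturating pointwise function can replace the normalisation layers of a transformer, and Stollenwerk \cite{stollenwerk} related the two within one layer by a decoupling approximation. We know of no earlier theorem identifying a deep network of the first kind with one of the second on the same weights. The clipped network is a radial network in the sense of Ganev, van Laarhoven and Walters \cite{ganev}. They proved universal approximation for a different radial activation, and noted that a radial network without biases is a scalar function times a linear map.

Several of our tools are classical. Recurrence \eqref{eq:clip} is a form of Moreau's catching-up scheme \cite{moreau}, and we compare trajectories by the monotonicity argument used for reflection in convex sets \cite{tanaka}. The radius \eqref{eq:r} matches the threshold for covering a sphere by random caps \cite{wyner}. We also use Gaussian smoothing \cite{nesterov} and the Fej\'er monotonicity of projection methods \cite{bauschke}.

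\subsection{Contribution: equivalence with a clipped linear network}
Let $r$ be given by \eqref{eq:r} and set
\[
\eps:=\frac{12\log\log L}{\log L}.
\]
We call an input \emph{admissible} if $|x|^2\le(1+\eps)r^2$.

\begin{definition}[\textbf{near-critical initialisations}]\label{def:crit}
Independent random pairs $(W_l,b_l)$, $1\le l\le L$, are near-critical with budget $B$ if the following hold for every $l$.
\begin{enumerate}
\item For every orthogonal matrix $O$, $(OW_l,Ob_l)$ has the law of $(W_l,b_l)$.
\item For every $u\in\R^N$ and $c\in\{0,1\}$, with $X:=|W_lu+cb_l|^2-|u|^2$ and $S:=|u|^2+cr^2$,
\[
\E X\le (B/L)S,\qquad \E X^4\le (B/L)^2S^4 .
\]
\end{enumerate}
\end{definition}

Orthogonal initialisation is near-critical at every width if $\sigma_w^2=1+O(1/L)$ and $N\sigma_b^2=O(r^2/L)$. So is Gaussian initialisation if in addition $L=O(N)$. The two variance conditions hold on the EOC whenever $Lp$ is bounded, and inputs with $|x|^2=Nq$ are then admissible for large $L$. These facts are proved in Lemma \ref{lem:examples}.

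\begin{theorem}\label{thm:main}
For every $B$ there is a constant $C$ such that, for all $N\ge2$, $L\ge3$, $a>0$ and $\phi\in\cA_a$, every near-critical initialisation with budget $B$ and every admissible input,
\[
\max_{l\le L}\E|h_l-g_l|^2\le C\,\frac{\log\log L}{\log L}\,r^2 .
\]
\end{theorem}

Note that $r\sim a$ when $N\ll\log L$, while $r\sim a\sqrt{N/(2\log L)}$ when $N\gg\log L$. Uniformly in $N$, the rate cannot be improved beyond $1/\log L$, see Section \ref{sec:discussion}.

We turn to training. For $\theta=(\Theta_l,\vartheta_l)_{l\le L}$, regarded as one Euclidean vector, give both networks the parameters
\begin{equation}\label{eq:param}
W_l+\frac{\Theta_l}{\sqrt{NL}},\qquad b_l+\frac{r\,\vartheta_l}{\sqrt{NL}} .
\end{equation}
Their outputs are $f(x;\theta):=Gh_L/r$ and $\hat f(x;\theta):=Gg_L/r$, where $G\in\R^{m\times N}$ is an independent, untrained matrix of standard Gaussians. At large width this is the usual kernel scaling. At fixed width a change of order one in $\theta$ can move the hidden layers by order $r$, so the model is not linearised. Let the loss $\ell(\cdot,y)\ge0$ be continuously differentiable and $B$-Lipschitz, with $\ell(0,y)\le B$; cross-entropy is an example. Stochastic gradient descent (SGD) with weight noise $\tau>0$ is
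\begin{equation}\label{eq:sgd}
\theta_0=0,\qquad \theta_{k+1}=\theta_k-\eta\,\nabla_\theta\,\ell(f(x_k;\theta),y_k)\big|_{\theta=\theta_k+\tau\xi_k}.
\end{equation}
Here the $\xi_k$ are independent standard Gaussian vectors, and the $(x_k,y_k)$ are independent samples from any fixed distribution with admissible inputs. Let $\hat\theta_k$ be the iterates for $\hat f$. For a function $F$ of $\theta$ write $F^\tau(\theta):=\E_\xi F(\theta+\tau\xi)$.

\begin{theorem}\label{thm:train}
For all $B,m,\tau,T,\delta>0$ there are $L_0$ and $\eta_0>0$, depending on nothing else, with the following property. Let $L\ge L_0$, $N\ge2$, $0<\eta\le\eta_0$ and $\phi\in\cA_a$, let the initialisation be near-critical with budget $B$, and let $x$ be an admissible test input. Then with probability at least $1-\delta$,
\[
\max_{k\le T/\eta}\Big(|\theta_k-\hat\theta_k|+\big|f^\tau(x;\theta_k)-\hat f^\tau(x;\hat\theta_k)\big|\Big)\le\delta .
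\]
\end{theorem}

In particular, any two activations in $\cA_a$ have asymptotically the same training trajectory and the same noise-averaged predictions. This proves, for the algorithm \eqref{eq:sgd}, the shape independence observed in \cite{mat}.

For narrow networks the equivalence does not depend on how the parameters are chosen. Given independent Haar matrices $O_l$, define the neighbourhood
\[
\cU_B:=\Big\{(W_l,b_l)_{l\le L}:\ L\sum_{l=1}^L\big(\|W_l-O_l\|+|b_l|/a\big)^2\le B^2\Big\},
\]
in which a typical layer moves by $O(1/L)$.

\begin{theorem}\label{thm:uniform}
Let $g_l$ be the clipped network with radius $a$. With probability at least $1-L\exp(-L^{1/4})$, simultaneously for all $B>0$, all $\phi\in\cA_a$, all parameters in $\cU_B$ and all $|x|\le a$,
\[
\max_{l\le L}|h_l-g_l|\le C_B\,a\,L^{-1/(4N)},
\]
where $C_B$ depends only on $B$. The bound is $o(a)$ when $N=o(\log L)$. Conversely, if $B,c>0$ are fixed and $N\ge c\log L$, then with probability tending to one the uniform error is at least a constant multiple of $a$, whatever radius is used.
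\end{theorem}

Now fix $N$, $\phi\in\cA_a$ and a compact set $K\subset\R^d$. Call $F:K\to\R^m$ \emph{reachable} if for every $\delta>0$ there are $B$ and an affine map $E:\R^d\to\R^N$, with $|E|\le a$ on $K$, for which the following has probability tending to one as $L\to\infty$: some parameters in $\cU_B$ and some $B$-Lipschitz affine readout $A$ satisfy $\sup_K|A\circ h_L\circ E-F|\le\delta$.

\begin{theorem}\label{thm:approx}
A function is reachable if and only if it is a uniform limit on $K$ of ReLU networks of hidden width $N$, with unrestricted depth and weights. In particular every continuous $F$ is reachable if $N\ge d+m$. If instead the biases are zero, then on the event of Theorem \ref{thm:uniform}, $h_L(x)$ lies within $C_B\,aL^{-1/(4N)}$ of $\lambda(x)W_L\cdots W_1x$ for a scalar $\lambda(x)\in[e^{-B},1]$.
\end{theorem}

Thus the reachable class does not depend on $\phi$, and the biases decide whether it is rich. Without them, a network with a linear readout is a linear classifier up to a vanishing margin. With them, it is as expressive as an unconstrained ReLU network of the same width.

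\section{Analysis of activation functions with a linear region}\label{sec:analysis}
Write $\psi(z):=z-\phi(z)$. For $z\ge a$ we have $2a-z\le\phi(z)\le a$, and symmetrically for $z\le-a$. Hence $\psi(z)$ has the sign of $z$, and
\begin{equation}\label{eq:psi}
(|z|-a)_+\le|\psi(z)|\le2(|z|-a)_+,\qquad z^2-\phi(z)^2\ge\max\big\{|z|(|z|-a)_+,\ 2a|\psi(z)|\big\}.
\end{equation}
The last bound uses $|\phi|\le a$ and, for $|z|\ge a$, $|z+\phi(z)|\ge2a$. We also need, for $P:=P_1$ and all $z,v\in\R^N$,
\begin{equation}\label{eq:proj}
|z-Pv|^2\le|z-v|^2+2\langle z-Pv,v-Pv\rangle\le|z-v|^2+2(|v|-1)_+(|z|-1).
\end{equation}
The first inequality comes from expanding $|z-v|^2$ about $Pv$, and the second from $v-Pv=(|v|-1)_+Pv$. Unless stated otherwise, $C$ denotes a constant depending only on $B$, which may change from line to line.

\subsection{Derivation of Theorem \ref{thm:main}}
Dividing the input, the biases and $a$ by $r$, we may assume $r=1$, so that $a^2=1-L^{-2/N}$. Definition \ref{def:crit} gives $\E X^2\le(B/L)S^2$, and therefore
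\begin{equation}\label{eq:moment}
\E\big(|W_lu+cb_l|^2+c\big)^2\le(1+3B/L)\big(|u|^2+c\big)^2 .
\end{equation}
Neither $\phi$ nor $P$ increases norms, so $\E|h_l|^4+\E|g_l|^4\le C$. The theorem is thus trivial for bounded $L$, and we assume that $L$ exceeds a large absolute constant. In particular $\eps\le1/2$.

For $u$ uniform on the sphere of radius $s>0$ in $\R^N$ define the \emph{damping rate}
\[
\kappa(s):=s^{-2}\,\E\sum_{i=1}^N|u_i|(|u_i|-a)_+ ,
\]
with $\kappa(0):=0$. By \eqref{eq:psi}, for every $\phi\in\cA_a$,
\begin{equation}\label{eq:kappa}
0\le\E\langle\psi(u),u\rangle\le2s^2\kappa(s),\qquad s^2-\E|\phi(u)|^2\ge s^2\kappa(s).
\end{equation}
The first lemma says that $\kappa$ crosses the level $1/L$ abruptly at $s=1$, which is why the shape of $\phi$ is forgotten. It also says that the noise injected by $\phi$ is small relative to the squared norm which $\phi$ removes.

\begin{lemma}\label{lem:layer}
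For $L$ larger than an absolute constant and every $N\ge2$:
\begin{enumerate}
\item[(i)] $\kappa(s)\le\eps/L$ if $s\le1-\eps$;
\item[(ii)] $\kappa(s)\ge(\log L)^{10}/L$ if $s\ge1+\eps$;
\item[(iii)] $\E|\psi(u)|^2\le C\eps s^2\kappa(s)$ if $s\le1+2\eps$.
\end{enumerate}
\end{lemma}

The second lemma says that the damping in (ii) acts as a wall.

\begin{lemma}\label{lem:wall}
Let $l^*$ be the first layer with $|z_l|>1+2\eps$, and $l^*=\infty$ if there is none. Then $\Prob(l^*\le L)\le C\eps^2$.
\end{lemma}

Both lemmas are proved in Appendix \ref{app:proofs}. Let $\cF_l$ be the $\sigma$-algebra generated by the first $l$ layers, and $\cG_l$ that generated by $\cF_{l-1}$ and the Gram matrix of $(z_l,v_l)$. By the first property in Definition \ref{def:crit}, conditionally on $\cG_l$ the pair $(z_l,v_l)$ is a Haar rotation of a fixed pair. Note that $\{l^*>l\}\in\cG_l$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
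Fix $l$, work on the event $\{l^*>l\}$ and put $s:=|z_l|\le1+2\eps$. We bound the three terms of
\begin{equation}\label{eq:expand}
|h_l-g_l|^2=|z_l-g_l|^2-2\langle\psi(z_l),z_l-g_l\rangle+|\psi(z_l)|^2
\end{equation}
using the squared norm removed at layer $l$,
\[
d_l:=|z_l|^2-|h_l|^2+|v_l|^2-|g_l|^2\ge0 .
\]
By \eqref{eq:kappa}, $\E[d_l\mid\cG_l]\ge s^2\kappa(s)+(|v_l|-1)_+$.

By \eqref{eq:proj} the first term of \eqref{eq:expand} is at most $|z_l-v_l|^2+4\eps(|v_l|-1)_+$. By Lemma \ref{lem:layer}(iii) the third has conditional mean at most $C\eps s^2\kappa(s)$.

For the second term, let $Q$ be Haar distributed and $|z|=s$. The vector $\E\,Q^T\psi(Qz)$ is fixed by every orthogonal map fixing $z$. It therefore equals $\mu z$ for a scalar $\mu$, and $0\le\mu\le2\kappa(s)$ by \eqref{eq:kappa}. Since $P$ commutes with rotations and $|g_l|\le1$,
\[
-2\,\E\big[\langle\psi(z_l),z_l-g_l\rangle\mid\cG_l\big]=-2\mu\langle z_l,z_l-g_l\rangle\le4\kappa(s)s(1-s)_+ .
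\]
This is at most $\eps/L$ if $s\le1-\eps$, by Lemma \ref{lem:layer}(i), and at most $8\eps s^2\kappa(s)$ otherwise. Altogether, on $\{l^*>l\}$,
\[
\E\big[|h_l-g_l|^2\mid\cG_l\big]\le|W_l(h_{l-1}-g_{l-1})|^2+C\eps\big(\E[d_l\mid\cG_l]+1/L\big).
\]
Set $\Delta_l:=\E[|h_l-g_l|^2\mathbf 1_{\{l^*>l\}}]$. As $\{l^*>l\}\subset\{l^*>l-1\}\in\cF_{l-1}$, Definition \ref{def:crit} with $c=0$ gives
\[
\Delta_l\le(1+B/L)\Delta_{l-1}+C\eps(\E d_l+1/L),\qquad\Delta_0=0.
\]
The activations cannot remove more than the input and the weights supply. Indeed, by telescoping,
\[
\sum_{l=1}^L\E d_l\le2|x|^2+\sum_{l=1}^L\E\big[|z_l|^2-|h_{l-1}|^2+|v_l|^2-|g_{l-1}|^2\big]\le C .
\]
Hence $\Delta_l\le C\eps$ for every $l$. By Cauchy--Schwarz, the fourth moment bound and Lemma \ref{lem:wall}, the event $\{l^*\le l\}$ also contributes at most $C\eps$ to $\E|h_l-g_l|^2$.
\end{proof}

\subsection{Derivation of Theorem \ref{thm:train}}
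Trained weights depend on every layer of the initialisation, so Theorem \ref{thm:main} does not apply to them directly. The weight noise lets us transfer estimates from $\theta=0$ to a ball around it, together with their derivatives and with no dependence on the dimension. Write $[F]:=(\E_\xi|F(\tau\xi)|^2)^{1/2}$.

\begin{lemma}\label{lem:smooth}
If $F$ is real valued and $[F]<\infty$, then $F^\tau$ is smooth, and for $|\theta|\le\varrho$,
\[
|F^\tau(\theta)|+|\nabla F^\tau(\theta)|+\|\nabla^2F^\tau(\theta)\|\le C_{\varrho,\tau}[F],
\]
where $C_{\varrho,\tau}$ depends only on $\varrho$ and $\tau$.
\end{lemma}

A proof is given in Appendix \ref{app:smooth}.

\begin{proof}[Proof of Theorem \ref{thm:train}]
Take $r=1$. Constants may now depend on $B,m,\tau,T,\delta$. Define
\[
\cR(\theta):=\E_{x,y}\,\ell(f(x;\theta),y),\qquad\Gamma(\theta):=\E_{x,y}|\nabla_\theta\ell(f(x;\theta),y)|^2,
\]
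and define $\hat\cR,\hat\Gamma$ likewise from $\hat f$.

\emph{Estimates at initialisation.} By Lemma \ref{lem:examples}(iii), the parameters \eqref{eq:param} with $\theta=\tau\xi$ are near-critical. Averaging over $G$ and using Theorem \ref{thm:main} and \eqref{eq:moment}, we obtain
\begin{equation}\label{eq:init}
\E[\cR-\hat\cR]^2+\E[f(x;\cdot)-\hat f(x;\cdot)]^2\le C\eps,\qquad
\E[\cR]^2+\E[\hat\cR]^2+\E[f(x;\cdot)]^2\le C,
\end{equation}
where $\E[F]^2$ is the mean of $[F]^2$ over the initialisation and $G$.

We also need $\E[\Gamma]^2+\E[\hat\Gamma]^2\le C$. At $\theta=\tau\xi$ every preactivation has a density, so the chain rule holds almost surely. In this paragraph $W_l$ and $\cF_l$ refer to the perturbed parameters. We have $J_l:=\partial h_L/\partial z_l=D_LW_L\cdots D_{l+1}W_{l+1}D_l$, where $D_j$ is $\cF_j$-measurable and $\|D_j\|\le1$. In terms of the Frobenius norm,
\[
\|\nabla_\theta f\|_F^2=\frac1L\sum_{l=1}^L\frac{\|GJ_l\|_F^2}{N}\big(|h_{l-1}|^2+1\big).
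\]
Now $\E_G\|GJ_l\|_F^4\le3m^2\|J_l\|_F^4\le3m^2N\sum_i|J_le_i|^4$. By \eqref{eq:moment} with $c=0$, the mean of $|J_le_i|^4$ given $\cF_l$ is at most $C$. Jensen's inequality then gives $\E\|\nabla_\theta f\|_F^4\le C$, and so $\E[\Gamma]^2\le C$. The same argument applies to $\hat\Gamma$.

By Markov's inequality there is a constant $C_0$ such that, with probability at least $1-\delta/2$, the two differences in \eqref{eq:init} have $[\,\cdot\,]\le C_0\sqrt\eps$, while $\cR,\hat\cR,\Gamma,\hat\Gamma$ and $f(x;\cdot)$ have $[\,\cdot\,]\le C_0$. Fix such an initialisation and readout.

\emph{Gradient flows.} Let $\theta(t)$ and $\hat\theta(t)$ be the gradient flows of $\cR^\tau$ and $\hat\cR^\tau$ from $0$. As $\cR^\tau\ge0$, we have $\int_0^t|\dot\theta|^2\le\cR^\tau(0)\le C_0$. Hence the flow exists on $[0,T]$ and $|\theta(t)|\le\sqrt{TC_0}$, and the same holds for $\hat\theta(t)$. Put $\varrho:=\sqrt{TC_0}+1$. By Lemma \ref{lem:smooth}, on the ball of radius $\varrho$ the two gradient fields are bounded by $C$, are $C$-Lipschitz, and differ by at most $C\sqrt\eps$. Gr\"onwall's inequality gives $|\theta(t)-\hat\theta(t)|\le C\sqrt\eps$ on $[0,T]$.

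\emph{Discretisation.} The loss is locally Lipschitz in $\theta$, with a gradient of polynomial growth. The stochastic gradient in \eqref{eq:sgd} is therefore $\nabla\cR^\tau(\theta_k)+M_k$, where $M_k$ is a martingale difference. While $|\theta_k|\le\varrho$, the conditional second moment of $M_k$ is at most $\Gamma^\tau(\theta_k)\le C$. Stop at the first exit from this ball, and let $M^*$ be the maximum over $k\le T/\eta$ of the stopped sum $|\eta\sum_{j<k}M_j|$. Doob's inequality gives $\E(M^*)^2\le C\eta$. The discrete Gr\"onwall inequality gives
\[
|\theta_k-\theta(k\eta)|\le C(\eta+M^*)
\]
up to and including the exit step. With probability at least $1-\delta/4$ the right side is at most $C\sqrt\eta$. For small $\eta$ this is less than $1$, so no exit occurs. The same applies to $\hat\theta_k$.

Thus $\max_k|\theta_k-\hat\theta_k|\le C(\sqrt\eps+\sqrt\eta)$ with probability at least $1-\delta$. By Lemma \ref{lem:smooth}, on the ball $f^\tau(x;\cdot)$ is $C$-Lipschitz and within $C\sqrt\eps$ of $\hat f^\tau(x;\cdot)$. The predictions therefore obey the same bound. It remains to take $L_0$ large and $\eta_0$ small.
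\end{proof}

\subsection{Derivation of Theorems \ref{thm:uniform} and \ref{thm:approx}}
In this section we rescale so that $a=1$. Let $Q_0:=I$ and $Q_l:=O_l\cdots O_1$. The matrices $Q_1,\dots,Q_L$ are independent and Haar distributed. In the rotating frame $x_l:=Q_l^Th_l$, layer $l$ forces the state into the cube $Q_l^T[-1,1]^N$. The idea is that a short run of these cubes already cuts out little more than the unit ball.

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
Put $\delta:=L^{-1/(4N)}$ and $\beta_l:=\|W_l-O_l\|+|b_l|$. Since $\sum_l\beta_l\le B$, all states of both networks have norm at most $2e^B$. The bound is therefore trivial unless $\delta$ is smaller than a constant depending on $B$, which we assume. In particular $\delta\le1/3$.

\emph{The random event.} Split the layers into consecutive blocks of length $n:=\lceil\sqrt L\rceil$, the last possibly incomplete. The unit sphere has a $3\delta$-net with at most $(1+2/(3\delta))^N\le\delta^{-N}=L^{1/4}$ points. So a cap of radius $3\delta$ has measure at least $L^{-1/4}$. The vectors $Q_l^Te_1$ are independent and uniform on the sphere, and a complete block misses a given cap with probability at most $\exp(-L^{1/4})$. By a union bound, with the stated probability the vectors $Q_l^Te_1$ of every complete block form a $6\delta$-net. The rest of the argument is deterministic.

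\emph{Confinement.} By Cauchy--Schwarz, the sum of $\beta_l$ over a block is at most $B\sqrt{n/L}\le2B\delta^2$. Using \eqref{eq:psi} for the second inequality,
\[
|x_l-x_{l-1}|\le C\beta_l+|\psi(z_l)|,\qquad |x_l|^2\le|x_{l-1}|^2+C\beta_l-2|\psi(z_l)| .
\]
Let $u$ and $u'$ be the states entering and leaving a complete block, and let $\Psi$ be the sum of $|\psi(z_l)|$ over it. Some layer $j$ of the block has $\langle Q_j^Te_1,u\rangle\ge(1-18\delta^2)|u|$. However, $\langle Q_j^Te_1,x_j\rangle$ is an entry of $h_j$ and so is at most $1$. Hence $\Psi\ge(|u|-1)_+-C\delta^2$, and
\[
|u'|^2\le|u|^2-2(|u|-1)_++C\delta^2\le1+(|u|-1)_+^2+C\delta^2 .
\]
It follows that $(|u'|-1)_+\le\frac12(|u|-1)_+^2+C_1\delta^2$. We may assume $2C_1\delta^2\le1$. By induction from $|x|\le1$, the norm is then at most $1+2C_1\delta^2$ at the start of each block. It grows by at most $C\delta^2$ within a block, so $|z_l|\le1+C\delta^2$ for every $l$.

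\emph{Comparison.} As $|g_l|\le1$ we have $\phi(g_l)=g_l$, and so $|h_l-g_l|\le|z_l-g_l|$. Also $(|v_l|-1)_+\le\beta_l$. By \eqref{eq:proj},
\[
|h_l-g_l|^2\le(1+\beta_l)^2|h_{l-1}-g_{l-1}|^2+C\delta^2\beta_l ,
\]
which gives $|h_l-g_l|^2\le C\delta^2$.

\emph{The converse.} Let $N\ge c\log L$. Take $b_l=0$ and $W_l=(1+\mu/L)O_l$, with a small constant $0<\mu\le B$. A coordinate $U$ of a uniform unit vector satisfies $\Prob(|U|>t)\le(1-t^2)^{(N-1)/2}$, see Appendix \ref{app:layer}. For a fixed unit input, the probability that any neuron saturates is thus at most
\[
NL(1-e^{-2\mu})^{(N-1)/2}\le Ne^{N/c}(2\mu)^{(N-1)/2},
\]
which tends to zero for small $\mu$. The output norm then tends to $e^\mu$. The input $Q_L^Te_1$ is independent of $Q_1,\dots,Q_{L-1}$, so with high probability it too saturates no neuron before layer $L$. Its last preactivation is then a multiple of $e_1$, and its output has norm at most $1$. A clipped network of any radius gives these two inputs outputs of equal norm. It therefore errs by at least $(e^\mu-1)/2-o(1)$ on one of them.
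\end{proof}

When the biases vanish the clipped network can be solved. With $y_l:=W_l\cdots W_1x$, induction on $l$ gives
\begin{equation}\label{eq:nobias}
g_l=\frac{y_l}{\max\big(1,\max_{1\le j\le l}|y_j|/r\big)}
\end{equation}
for any radius $r$.

\begin{proof}[Proof of Theorem \ref{thm:approx}]
The claim about zero biases follows from \eqref{eq:nobias} with radius $1$, the bound $|y_j|\le e^B$ and Theorem \ref{thm:uniform}.

Consider the compositions of affine maps of $\R^N$ with $P$, and the compositions of affine maps with the entrywise ReLU. We claim that these two classes have the same closure under locally uniform convergence. Each closure is stable under composition, so it suffices to approximate each nonlinearity using the other.

The projection onto the ball with centre $te_i$ and radius $t$ is conjugate to $P$ by an affine map. As $t\to\infty$ it converges locally uniformly to the projection onto $\{u:u_i\ge0\}$. Composing these projections over $i$ gives ReLU. In the other direction, for $t\ge1$ the clipped network with $W_l=t^{1/L}O_l$ and $b_l=0$ computes $u\mapsto Q_LP(tu)$ on the unit ball. Theorem \ref{thm:uniform} approximates it by hard tanh networks of width $N$, and the hard tanh equals $1-(2-(z+1)_+)_+$. This proves the claim.

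By Theorem \ref{thm:uniform}, a reachable function is a uniform limit of clipped networks, and hence of ReLU networks of width $N$. For the converse it suffices, by the claim, to reach
\[
F=A\circ P\circ T_k\circ\cdots\circ P\circ T_1\circ E,\qquad T_j(u)=M_ju+c_j .
\]
After rescaling we may assume that $|E|\le1$ on $K$ and $k\geq1$. After a small perturbation we may assume that each $M_j$ is invertible. Since $P$ commutes with orthogonal maps, successive polar decompositions move all orthogonal factors into $A$. So we may take each $M_j$ symmetric and positive definite.

Choose $\lambda\in(0,1)$ with $\lambda\|M_j\|\le1/2$ and $\lambda|c_j|\le1/2$ for all $j$, and put $n:=\lfloor L/(3k)\rfloor$. For each $j$ apply the matrix $(\lambda M_j)^{1/n}$ $n$ times, then the translation by $\lambda c_j/n$ $n$ times, and then the dilation by $\lambda^{-1/n}$ $n$ times, following every step with $P$. The first $2n$ steps map the unit ball by $\lambda T_j$ without leaving it. As $P(tPu)=P(tu)$ for $t\ge1$, the $3n$ steps compose exactly to $P\circ T_j$. Use identity steps for the remaining layers.

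Step $l$ has the form $u\mapsto P(H_lu+w_l)$, with $\|H_l-I\|+|w_l|\le B/L$ for some $B$ independent of $L$. The parameters $W_l:=Q_lH_lQ_{l-1}^T$ and $b_l:=Q_lw_l$ lie in $\cU_B$. With the readout $A\circ Q_L^T$, their clipped network computes $F$. Enlarging $B$ if necessary, Theorem \ref{thm:uniform} shows that $F$ is reachable.

Finally, Hanin and Sellke \cite{haninsellke} proved that ReLU networks of hidden width $d+m$ uniformly approximate every continuous map from a compact subset of $\R^d$ to $\R^m$.
\end{proof}

\subsection{Discussion and limitations}\label{sec:discussion}
\emph{The logarithmic rate is unavoidable.} Take the hard tanh, orthogonal weights with $\sigma_w^2=1+1/L$, no biases and $|x|=r$, so that $|g_l|=r$. Let $N\to\infty$ first. The entries of the Haar rotated pair $(z_l,v_l)$ then have a Gaussian empirical law. Write $q_l$ for the variance of the entries of $z_l$, $t_l:=a/\sqrt{q_l}$ and $p_l:=\Prob(|Z|>t_l)$. Theorem \ref{thm:main} gives $t_l^2\sim2\log L$ uniformly in $l$. Gaussian tail asymptotics give $q_{l+1}=(1+1/L)(1-(2+o(1))p_l)q_l$, and so $\sum_lp_l\to1/2$. With $z=\sqrt{q_l}Z$, layer $l$ multiplies the squared cosine between the two networks by
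\[
\frac{(\E z\phi(z))^2}{q_l\E\phi(z)^2}=1-\frac{\E\psi(z)^2-q_lp_l^2}{\E\phi(z)^2}=1-(2+o(1))\frac{p_l}{t_l^2}.
\]
Hence $|h_L-g_L|^2/r^2\ge(1+o(1))/(2\log L)$. Our constants are not optimised, and we make no claim about the size of the error at depths used in practice.

\emph{Without weight noise the gradients need not agree.} Take the triangle wave, $W_l=(1+1/L)O_l$, $b_l=0$, $|x|=r$ and $m=1$. Since $|\phi'|=1$ almost everywhere, $\partial h_L/\partial z_l$ is $(1+1/L)^{L-l}$ times an orthogonal matrix. So $|\nabla_\vartheta f|^2\sim\frac12(e^2-1)|G|^2/N$ at $\theta=0$. In the clipped network each projection cancels the gain, and $|\nabla_\vartheta\hat f|^2\le|G|^2/N$. Theorem \ref{thm:train} shows that any fixed $\tau>0$ averages this discrepancy out. It makes no assertion about $\tau=0$ or about unbounded training times.

\section{Applications to standard initialisations}\label{sec:examples}
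\subsection{The size of the linear region}
\begin{corollary}\label{cor:size}
Consider orthogonal initialisation with $\sigma_w=1$ and an admissible input with $|x|^2=Nq_0$. Let $N,L\to\infty$ in any manner, and let $y_l$ be the states of the network with $\phi$ replaced by the identity. Suppose that $a/a_c\to c\in(0,\infty)$, where
\[
a_c^2:=N(q_0+L\sigma_b^2)\big(1-L^{-2/N}\big).
\]
If $c>1$, then $|h_L-y_L|/|y_L|\to0$ in probability. If $c<1$, this ratio is at least $1-c-o(1)$ with probability tending to one.
\end{corollary}

\begin{proof}
Rescale so that $r=1$. Then $N(q_0+L\sigma_b^2)\to c^{-2}$, so the initialisation is near-critical. The process $|y_l|^2-N(q_0+l\sigma_b^2)$ is a martingale, whose increments have variance $4\sigma_b^2\E|y_{l-1}|^2+2N\sigma_b^4=O(1/(NL))$. By Doob's inequality, both $|y_L|$ and $\max_l|y_l|$ tend to $1/c$ in probability. If $c>1$, then $g_L=y_L$ with high probability. If $c<1$, use $|g_L|\le1$. In both cases Theorem \ref{thm:main} concludes the proof.
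\end{proof}

For $N\gg\log L$ the threshold is $a_c^2\sim2(q_0+L\sigma_b^2)\log L$, for every shape of activation.

\subsection{Gaussian weights with depth proportional to width}
Take Gaussian initialisation with $\sigma_w=1$ and $\sigma_b=0$, let $|x|=r$, and suppose $L/N\to\gamma\in(0,\infty)$. In \eqref{eq:nobias}, $\log(|y_l|^2/r^2)$ is a random walk with steps distributed as $\log(\chi_N^2/N)$. By the invariance principle it converges, in the time $t=l/L$, to $X_t:=\sqrt{2\gamma}\,\mathsf B_t-\gamma t$, where $\mathsf B$ is a standard Brownian motion. Theorem \ref{thm:main} then gives, for every $\phi\in\cA_a$,
\[
|h_L|^2/r^2\ \longrightarrow\ \exp\Big(X_1-\max_{t\le1}X_t\Big)\quad\text{in distribution.}
\]
The log-normal law of \cite{haninnica} is thus replaced by the exponential of a reflected Brownian motion.

\subsection{Gradient flow without noise at infinite width}
In the infinite width setting of \cite{mat}, shape independence also holds without weight noise. Assume \eqref{eq:eoc}, and let
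\[
R(\rho):=\big(\sigma_w^2\E\phi(U_1)\phi(U_2)+\sigma_b^2\big)/q,
\]
where $U_1,U_2$ are jointly Gaussian and centred, with variance $q$ and correlation $\rho$. Consider two inputs whose first preactivations have variance $q$ and correlation $\rho_1=\rho$, and put $\rho_{l+1}=R(\rho_l)$. For the parametrisation \eqref{eq:param}, the standard formula \cite{jacot,huang} for the infinite width neural tangent kernel reads
\[
K_L(\rho)=\frac1{\sigma_w^2L}\sum_{l=1}^L\Big(1+\frac{2\log L}{a^2}\cdot\frac{q\rho_l-\sigma_b^2}{\sigma_w^2}\Big)\prod_{j=l}^LR'(\rho_j).
\]

\begin{proposition}\label{prop:ntk}
Let $\phi\in\cA_a$ be odd, where $\phi$ and all hyperparameters may depend on $L$. Suppose that $Lp$ is bounded and $L\sigma_b^2/q\to\zeta>0$. Then $K_L(1)\to2$, and for $|\rho|<1$,
\[
K_L(\rho)\to\frac{2(1-e^{-\zeta})}{\zeta}-e^{-\zeta}(1-\rho).
\]
\end{proposition}

The proof is in Appendix \ref{app:ntk}. The limit is an affine kernel plus a spike of height $\nu=2-2(1-e^{-\zeta})/\zeta$ on the diagonal. For comparison, fixed hyperparameters on the EOC give a constant plus a spike \cite{hayountk}. On distinct, non-antipodal inputs, gradient flow for the squared loss with the limiting kernel fits the training set. Its mean prediction at a new input is that of ridge regression with the affine kernel and penalty $\nu$.

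\section{Conclusion and avenues for future work}
We have shown that an activation with a linear region acts, in a deep network near criticality, as a cap on the norm of each layer. The cap is given by \eqref{eq:r} at every width. The shape of the activation affects neither the limiting network nor its training by SGD with weight noise, and at fixed width it does not affect the functions reachable near initialisation.

Two questions stand out. The first is to describe gradient descent without weight noise at finite width, where the example of Section \ref{sec:discussion} suggests a role for the slope of $\phi$ just outside $[-a,a]$. The second is whether training a wide network in a feature learning scaling finds the exceptional parameters, which exist by Theorem \ref{thm:uniform}, at which the equivalence fails.

\begin{thebibliography}{99}
\bibitem{poole} B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. NeurIPS, 2016.
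\bibitem{schoenholz} S. Schoenholz, J. Gilmer, S. Ganguli and J. Sohl-Dickstein. Deep information propagation. ICLR, 2017.
\bibitem{hayou19} S. Hayou, A. Doucet and J. Rousseau. On the impact of the activation function on deep neural networks training. ICML, 2019.
\bibitem{saxe} A. Saxe, J. McClelland and S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR, 2014.
\bibitem{pennington} J. Pennington, S. Schoenholz and S. Ganguli. The emergence of spectral universality in deep networks. AISTATS, 2018.
\bibitem{mat} M. Murray, V. Abrol and J. Tanner. Activation function design for deep networks: linearity and effective initialisation. arXiv:2105.07741.
\bibitem{martens} J. Martens et al. Rapid training of deep neural networks without skip connections or normalization layers using Deep Kernel Shaping. arXiv:2110.01765.
\bibitem{zhang} G. Zhang, A. Botev and J. Martens. Deep learning without shortcuts: shaping the kernel with tailored rectifiers. ICLR, 2022.
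\bibitem{lnr} M. Li, M. Nica and D. Roy. The neural covariance SDE: shaped infinite depth-and-width networks at initialization. NeurIPS, 2022.
\bibitem{haninnica} B. Hanin and M. Nica. Products of many large random matrices and gradients in deep neural networks. Comm. Math. Phys. 376, 2020.
\bibitem{hayou22} S. Hayou. On the infinite-depth limit of finite-width neural networks. arXiv:2210.00688.
\bibitem{marion} P. Marion, Y.-H. Wu, M. Sander and G. Biau. Implicit regularization of deep residual networks towards neural ODEs. arXiv:2309.01213.
\bibitem{day} H. Day, Y. Kahn and D. Roberts. Feature learning and generalization in deep networks with orthogonal weights. arXiv:2310.07765.
\bibitem{combette} A. Combette, N. Pustelnik and A. Venaille. Correlation flow governs learning at criticality. arXiv:2608.08350.
\bibitem{zhu} J. Zhu, X. Chen, K. He, Y. LeCun and Z. Liu. Transformers without normalization. arXiv:2503.10622.
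\bibitem{stollenwerk} F. Stollenwerk. On the mathematical relationship between layer normalization and dynamic activation functions. arXiv:2503.21708.
\bibitem{ganev} I. Ganev, T. van Laarhoven and R. Walters. Universal approximation and model compression for radial neural networks. arXiv:2107.02550.
\bibitem{moreau} J. J. Moreau. Evolution problem associated with a moving convex set in a Hilbert space. J. Differential Equations 26, 1977.
\bibitem{tanaka} H. Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. Hiroshima Math. J. 9, 1979.
\bibitem{wyner} A. Wyner. Random packings and coverings of the unit $n$-sphere. Bell System Tech. J. 46, 1967.
\bibitem{nesterov} Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. Found. Comput. Math. 17, 2017.
\bibitem{bauschke} H. Bauschke and J. Borwein. On projection algorithms for solving convex feasibility problems. SIAM Review 38, 1996.
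\bibitem{haninsellke} B. Hanin and M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278.
\bibitem{jacot} A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
\bibitem{huang} W. Huang, W. Du and R. Y. D. Xu. On the neural tangent kernel of deep networks with orthogonal initialization. IJCAI, 2021.
\bibitem{hayountk} S. Hayou, A. Doucet and J. Rousseau. Exact convergence rates of the neural tangent kernel in the large depth limit. arXiv:1905.13654.
\bibitem{nelson} E. Nelson. The free Markoff field. J. Funct. Anal. 12, 1973.
\end{thebibliography}

\appendix
\section{Supporting lemma}
\begin{lemma}\label{lem:examples}
Consider the conditions $|\sigma_w^2-1|\le B_0/L$ and $N\sigma_b^2\le B_0r^2/L$. Below, budgets and thresholds depend only on $B_0$, $B_1$ and $\tau$.
\begin{enumerate}
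\item[(i)] Under these conditions orthogonal initialisation is near-critical.
\item[(ii)] Under these conditions Gaussian initialisation is near-critical if $L\le B_0N$.
\item[(iii)] If $(W_l,b_l)$ is near-critical with budget $B_0$, then the parameters \eqref{eq:param} with $\theta=\tau\xi$ are near-critical.
\item[(iv)] Suppose $\phi\in\cA_a$ satisfies \eqref{eq:eoc}. Then $\sigma_b^2\le4qp$. If $Lp\le B_1$ and $L$ is large, then $Nq\le(1+\eps)r^2$ and the two conditions hold with $B_0=8B_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Rotation invariance is clear in (i)--(iii). Suppose that $w:=W_lu+cb_l$ satisfies the moment bounds of Definition \ref{def:crit}, and add to it an independent vector $\omega\sim\cN(0,s^2I)$ with $Ns^2\le CS/L$. This changes $X$ by $2\langle w,\omega\rangle+|\omega|^2$. The change has mean at most $CS/L$ and, as $\E|w|^4\le CS^2$, has $L^4$ norm at most $CS/\sqrt L$. The moment bounds are therefore preserved. This proves (iii), where $Ns^2=\tau^2S/L$, and reduces (i) and (ii) to the case $\sigma_b=0$.

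In (i) we then have $X=(\sigma_w^2-1)|u|^2$. In (ii) we have $X=(\sigma_w^2\chi_N^2/N-1)|u|^2$, which has the same mean and $L^4$ norm at most $C(N^{-1/2}+L^{-1})|u|^2$. Both satisfy the required bounds.

For (iv), $1-p\le\E\phi'(\sqrt qZ)^2\le1$ gives $1\le\sigma_w^2\le1/(1-p)$. Put $z=\sqrt qZ$ and $t=a/\sqrt q$. By \eqref{eq:psi} and Gaussian integration by parts,
\[
\sigma_b^2\le\E[z^2-\phi(z)^2]\le2\E|z\psi(z)|\le4q\,\E|Z|(|Z|-t)_+=4qp .
\]
Since $p\ge ce^{-t^2/2}/(1+t)$ for an absolute $c>0$, the bound $Lp\le B_1$ forces $t^2\ge2\log L-\log\log L-C$. Also $r^2\ge Na^2/(2\log L)=Nqt^2/(2\log L)$. Hence $Nq\le(1+\eps)r^2$ for large $L$, and the two conditions follow.
\end{proof}

\section{Proofs for Sections \ref{sec:analysis} and \ref{sec:examples}}\label{app:proofs}
\subsection{Lemma \ref{lem:layer}}\label{app:layer}
Let $U$ be a coordinate of a uniform unit vector. Its density is proportional to $(1-z^2)^{(N-3)/2}$. Put $t:=a/s$. If $t\ge1$, then $\kappa(s)=0$ and $\psi(u)=0$, so assume $t<1$. We have $\kappa(s)=M(t)$, where $M(t):=N\E|U|(|U|-t)_+$. Now $M(0)=1$, $M(1)=0$ and
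\[
-M'(t)=N\E\big[|U|\mathbf 1_{\{|U|>t\}}\big]=c_N(1-t^2)^{(N-1)/2}
\]
for a constant $c_N$. So $-M'$ is the density of a random variable $Y\in[0,1]$. As $(1-t^2)^{(N-1)/2}\ge1/2$ for $t\le N^{-1/2}$, we have $c_N\le2\sqrt N$. Consequently $\Prob(Y\ge1/(4\sqrt N))\ge1/2$.

Substituting $z^2=t^2+(1-t^2)y^2$ in $M(t)=-\int_t^1M'(z)\,dz$ gives
\begin{equation}\label{eq:M}
M(t)=(1-t^2)^{(N+1)/2}I(t),\qquad I(t):=\E\frac{Y}{\sqrt{t^2+(1-t^2)Y^2}} .
\end{equation}
The function $I$ is nonincreasing, and
\[
1\ge I(t)\ge\E\frac{Y}{t+Y}\ge\frac1{2+8t\sqrt N}.
\]
The same substitution in the density of $U$ gives the bound $\Prob(|U|>t)\le(1-t^2)^{(N-1)/2}$ used for Theorem \ref{thm:uniform}. From $a^2=1-L^{-2/N}$ we have
\begin{equation}\label{eq:a}
(1-a^2)^{N/2}=\frac1L,\qquad1\le Na^2\le2\log L,\qquad\frac{1-a^2}{Na^2}=\frac1{N(L^{2/N}-1)}\le\frac1{2\log L}.
\end{equation}
Here the lower bound on $Na^2$ holds because $N(1-L^{-2/N})$ increases with $N$. Note also that $L^{\eps}=(\log L)^{12}$.

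(i) If $s\le1-\eps$, then $t^2\ge(1+\eps)a^2$. Bernoulli's inequality gives $1-t^2\le(1-a^2)^{1+\eps}$, and so $M(t)\le L^{-1-\eps}\le\eps/L$.

(ii) If $s\ge1+\eps$, then $t^2\le(1-\eps)a^2$. Hence $1-t^2\ge(1-a^2)^{1-\eps}$ and $1-t^2\ge\eps$. By \eqref{eq:M} and \eqref{eq:a}, for large $L$,
\[
M(t)\ge\frac{L^{-1+\eps}\sqrt\eps}{2+8\sqrt{2\log L}}\ge\frac{(\log L)^{10}}L .
\]

(iii) By \eqref{eq:psi} and \eqref{eq:M},
\begin{align*}
\E|\psi(u)|^2&\le\frac{4s^2}tN\E|U|(|U|-t)_+^2=\frac{8s^2}t\int_t^1M(z)\,dz\\
&\le\frac{8s^2I(t)}{t^2}\int_t^1z(1-z^2)^{(N+1)/2}dz=8s^2\kappa(s)\frac{1-t^2}{(N+3)t^2}.
\end{align*}
For $s\le1+2\eps$, \eqref{eq:a} gives
\[
\frac{1-t^2}{Nt^2}=\frac{s^2-a^2}{Na^2}\le(s^2-1)_++\frac1{2\log L}\le C\eps ,
\]
which completes the proof. \qed

\subsection{Lemma \ref{lem:wall}}
Put $\Lambda:=(\log L)^{10}$, and define the excesses
\[
\alpha_l:=\big(|z_l|^2-(1+\eps)^2\big)_+,\qquad\bar\alpha_l:=\big(|h_l|^2-(1+\eps)^2\big)_+ .
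\]
The input is admissible, so $\bar\alpha_0=0$. Set $\alpha_0:=0$ and let $\cG_0$ be trivial. If $\alpha_l>0$, then $|h_l|\le|z_l|$ gives $\bar\alpha_l\le\alpha_l|h_l|^2/|z_l|^2$, and hence $\bar\alpha_l^3\le\alpha_l^3|h_l|^2/|z_l|^2$. If $\alpha_l=0$, then $\bar\alpha_l=0$. By \eqref{eq:kappa} and Lemma \ref{lem:layer}(ii),
\[
\E[\bar\alpha_l^3\mid\cG_l]\le(1-\Lambda/L)\alpha_l^3 .
\]
Taylor's theorem gives $(y+X)_+^3\le y_+^3+3y_+^2X+3y_+X^2+|X|^3$. Apply this with $y=|h_l|^2-(1+\eps)^2$ and $X=|z_{l+1}|^2-|h_l|^2$. On $\{l^*>l\}$ we have $|h_l|\le2$ and $\bar\alpha_l\le\alpha_l\le3$, so Definition \ref{def:crit} gives
\[
\E[\alpha_{l+1}^3\mid\cF_l]\le\bar\alpha_l^3+C\alpha_l/L+CL^{-3/2}.
\]
Combining the two bounds, on $\{l^*>l\}$,
\[
\E[\alpha_{l+1}^3-\alpha_l^3\mid\cG_l]\le\frac{C\alpha_l-\Lambda\alpha_l^3}L+CL^{-3/2}\le\frac{C\Lambda^{-1/2}}L,
\]
where we maximised over $\alpha_l\ge0$ and used $\Lambda\le L$. Summing over $l$ gives
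\[
\E\,\alpha_{\min(l^*,L)}^3\le C(\log L)^{-5}\le C\eps^5 .
\]
On $\{l^*\le L\}$ we have $\alpha_{l^*}\ge2\eps$, and Markov's inequality completes the proof. \qed

\subsection{Lemma \ref{lem:smooth}}\label{app:smooth}
Shifting the Gaussian measure gives $F^\tau(\theta)=\E_\xi\big(F(\tau\xi)\mathcal E_\theta\big)$, where
\[
\mathcal E_\theta:=\exp\big(\langle\theta,\xi\rangle/\tau-|\theta|^2/(2\tau^2)\big).
\]
The map $\theta\mapsto\mathcal E_\theta$ is smooth into $L^2$. For a unit vector $e$ put $Y:=\langle e,\xi\rangle/\tau-\langle e,\theta\rangle/\tau^2$. The first two derivatives of $\mathcal E_\theta$ in the direction $e$ are $Y\mathcal E_\theta$ and $(Y^2-\tau^{-2})\mathcal E_\theta$. We have $\E\,\mathcal E_\theta^4=\exp(6|\theta|^2/\tau^2)$, and $Y$ is Gaussian with variance $\tau^{-2}$ and mean of modulus at most $\varrho/\tau^2$. So $\mathcal E_\theta$ and these two derivatives have $L^2$ norms bounded in terms of $\varrho$ and $\tau$ alone. The lemma follows from Cauchy--Schwarz and the symmetry of the Hessian. \qed

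\subsection{Proposition \ref{prop:ntk}}\label{app:ntk}
By Lemma \ref{lem:examples}(iv), $\sigma_w\to1$ and $Lp$ is bounded away from zero as well as from infinity. Hence $a^2\sim2q\log L$. Expanding $\phi$ in Hermite polynomials gives $R'(\rho)=\sigma_w^2\E\phi'(U_1)\phi'(U_2)$. By \eqref{eq:eoc}, $R(1)=R'(1)=1$, so $K_L(1)\to2$. Moreover
\[
L(1-R'(\rho))=\zeta_L-L\sigma_w^2\E\psi'(U_1)\psi'(U_2),\qquad\zeta_L:=L\sigma_w^2\E\psi'(U_1)^2 .
\]
We have $|\psi'|\le2$, and $\psi'=0$ on $(-a,a)$. Gaussian hypercontractivity \cite{nelson} states that $\E F(U_1)F(U_2)\le(\E F(U_1)^{1+|\rho|})^{2/(1+|\rho|)}$ for $F\ge0$. It gives $|\E\psi'(U_1)\psi'(U_2)|\le4p^{2/(1+|\rho|)}$. Thus $L(1-R')$ is uniformly bounded on $[-1,1]$, and equals $\zeta_L+o(1)$ uniformly on compact subsets of $(-1,1)$.

Integrating from $\rho$ to $1$ yields $L(R(\rho)-\rho)=\zeta_L(1-\rho)+o(1)$, uniformly on $[-1,1]$. As $\phi$ is odd, $R(0)=\sigma_b^2/q$, and so $\zeta_L\to\zeta$. Iterating,
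\[
1-\rho_l=(1-\rho)e^{-\zeta l/L}+o(1)
\]
uniformly in $l$. For $|\rho|<1$ the $\rho_l$ therefore stay in a compact subset of $(-1,1)$, and $\prod_{j=l}^LR'(\rho_j)=e^{-\zeta(1-l/L)}+o(1)$. We conclude that
\[
K_L(\rho)\to\int_0^1\big(2-(1-\rho)e^{-\zeta t}\big)e^{-\zeta(1-t)}dt=\frac{2(1-e^{-\zeta})}\zeta-e^{-\zeta}(1-\rho),
\]
as claimed. \qed

\end{document}
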